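\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,braket,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Yes}{\mathsf{Yes}}
\newcommand{\No}{\mathsf{No}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ntr}{\overline{\tr}\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{openquestion}{Open Question}
\numberwithin{equation}{section}

\title{Which properties can be tested with single-copy measurements?}
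\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the single-copy sample complexity of every quantum state testing problem, up to a polynomial in that complexity and in the number of qubits. Call an ensemble of states \emph{opaque} if no short description of the state helps to predict the outcome of any fixed measurement on one copy. We prove that a problem is hard for adaptive single-copy protocols if and only if some opaque ensemble gives constant weight to both answers. This holds for any set of allowed measurements, local or global. The main ingredient is a structure theorem: for any $T$-copy protocol in dimension $D$, the state space is covered by $\exp(O(T^2\log^2D))$ convex sets on which the acceptance probability is nearly constant. This bound is optimal. For classes of pure states, tested against arbitrary inputs, the criterion becomes geometric. Polynomially many copies suffice if and only if the metric entropy of the class is polynomial, and repeating any $T$-copy tester learns the state from $O(T^2\log D)$ copies. A promise that the input is pure changes this criterion only for classes that approximately contain a high-dimensional family of superpositions. We also show that product testing stays exponentially hard with a persistent quantum memory of nearly half the size of the state.
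\end{abstract}

\tableofcontents

\section{Introduction}

Joint measurements on a few copies of a state can reveal properties that take exponentially many copies to detect when the copies are measured one at a time~\cite{ACQ,CCHL}. Purity is the standard example. In dimension $D$ it is tested by constantly many SWAP tests, whereas its single-copy sample complexity is $\Theta(\sqrt D)$~\cite{CCHL,ALL}.

Entanglement behaves in the same way. Beckey, Coffman, Shlosberg, Schatzki and Leditzky~\cite{BCSSL} studied \emph{bipartite product} (BP) testing, which asks whether a pure state of $n$ qudits of dimension $d$ is product across some cut. They proved a single-copy lower bound of $\Omega(d^{n/4})$, while $O(n)$ copies suffice with joint measurements~\cite{HLM}; see also Refs.~\cite{LW,AB}. Stabilizer testing likewise goes from constantly many to linearly many copies~\cite{HH,AS}.

These lower bounds rely on the algebra of the property at hand, such as permanents, partial transposes of permutations, or the Clifford commutant. They do not say which properties are testable with single-copy measurements, or whether all hard properties are hard for the same reason. We address both questions in the following setting.

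\begin{definition}[Testers]
A \emph{testing problem} is a pair of disjoint nonempty sets $\Yes,\No$ of states on $\C^D$. A \emph{tester} accepts each state in $\Yes$ with probability at least $2/3$ and each state in $\No$ with probability at most $1/3$. For a class $\PC$ of pure states we take $\Yes=\PC$ and distinguish two notions.
\begin{itemize}
\item An \textbf{$\eps$-tester} rejects the pure states that are $\eps$-far from $\PC$ in trace distance.
\item A \textbf{strong $\eps$-tester} rejects all states, pure or mixed, that are $\eps$-far from $\PC$.
\end{itemize}
\end{definition}

Two mechanisms recur in the known single-copy lower bounds.
\begin{enumerate}
\item \textbf{Incompatibility.} The state has a simple feature, such as one large Pauli expectation value, but any given measurement is blind to almost all candidates for that feature.
\item \textbf{Incompressibility.} A measurement does respond to the state, but through a pattern too long to be learned. A Haar random state measured in a fixed basis is an example.
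\end{enumerate}
We formulate one condition that covers both, and prove that there is no other source of hardness.

\subsection{Results}

Write $L=\ln D$. Let $\M$ be any nonempty set of allowed POVMs on one copy, for instance all POVMs or all tensor products of single-qudit POVMs.

\begin{definition}[Opacity]\label{def:opacity}
An \emph{ensemble} is a probability distribution $\mu$ on states. It is \emph{$(k,\delta)$-opaque} if
\[
I(Z;Y)\le\delta
\]
for every function $Z=Z(\rho)$ with at most $e^k$ values and every $M\in\M$, where $\rho\sim\mu$ and $Y$ is the outcome of $M$ on one copy of $\rho$. An ensemble on $\Yes\cup\No$ is \emph{balanced} if it gives each of the two sets probability at least $1/4$. The \emph{opacity} $\omega$ of a testing problem is the supremum of all $t\ge1$ for which a balanced $(t^2L^2,1/t)$-opaque ensemble exists. We set $\omega=1$ if there is no such $t$.
\end{definition}

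This definition involves one measurement of one copy, and the measurement may not depend on $Z$. It nevertheless governs arbitrary adaptive protocols.

\begin{theorem}[Characterization, Thm.~\ref{thm:main} Restated]
For every testing problem and every $\M$, the least number $T^*$ of copies used by an adaptive tester with measurements in $\M$ satisfies
\[
\Omega(\omega)\le T^*\le O(\omega^4L^3).
\]
\end{theorem}

In particular, an $n$-qubit problem can be solved with $\mathrm{poly}(n)$ single-copy measurements exactly when its opacity is $\mathrm{poly}(n)$. No symmetry is assumed, and the problem may have doubly exponentially many instances.

The lower bounds of Ref.~\cite{BCSSL} compare a yes-ensemble and a no-ensemble with the maximally mixed state and apply the triangle inequality. We show that this strategy is complete up to a square and a factor $L$, provided the reference state may be chosen freely (Theorem~\ref{thm:reference}).

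Our main tool is a description of the acceptance probability of a protocol as a function of the state.

\begin{theorem}[Convex Cells, Informal Version of Thm.~\ref{thm:cells}]
For every adaptive single-copy protocol on $T$ copies, the set of states is covered by $\exp(O(T^2L^2))$ convex sets, on each of which the acceptance probability varies by at most $0.01$.
\end{theorem}

Proposition~\ref{prop:sharp} shows that this number is optimal. The theorem extends to protocols with a $Q$-dimensional quantum memory that is never reset. For such protocols we obtain a BP testing lower bound of $\widetilde\Omega(\min\{\sqrt{d_0},d_0/Q\})$, where $d_0=d^{\lfloor n/2\rfloor}$ (Theorem~\ref{thm:BP}).

For classes of pure states the answer is geometric. Define the \emph{metric entropy} $K_\delta(\PC)$ as the logarithm of the largest number of states in $\PC$ with pairwise trace distance at least $\delta$.

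\begin{theorem}[Testing Implies Learning, Informal Version of Thms.~\ref{thm:entropy} and~\ref{thm:learn}]
For fixed $\eps$, the optimal single-copy strong $\eps$-tester for a class $\PC$ of pure states uses $T$ copies, where
\[
\Omega\Big(\sqrt{K_{2\sqrt\eps}(\PC)}\big/L\Big)\le T\le O\big(1+K_{\eps/2}(\PC)\big).
\]
Moreover, the outcomes of $O(TL)$ runs of any such tester suffice to learn a state in $\PC$ with expected infidelity $2\eps$.
\end{theorem}

Arunachalam and Schatzki~\cite{AS} found that limited memory removes the gap between testing and learning stabilizer states. The theorem says that, without memory, the gap is at most a square times $L$ for \emph{every} class of pure states. The square is needed for the class of all pure states. The factor $L$ is needed as well: we show that subspace states have a constant-copy tester using single-qubit measurements, although learning them takes $\Omega(n)$ copies.

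If the input is promised to be pure, a large class can be easy to test. The unit sphere of a linear subspace is an example. Theorem~\ref{thm:flat} shows that every easy class of large metric entropy approximately contains a sphere of this kind, possibly shifted away from the origin.

Several ideas here have earlier sources. Spending entropy by conditioning on measurement outcomes comes from the de Finetti theorems of Brand\~ao and Harrow~\cite{BH13} and Li and Smith~\cite{LS}. Describing a state by a short list of corrections is due to Aaronson~\cite{Aar}, and we use its multiplicative-weights form~\cite{ACHKN}. Related compression arguments yield nets for one-way LOCC measurements~\cite{BH15} and limit fingerprinting without joint measurements~\cite{GRW,HKLNW}. The latter results are the closest precursors of our metric entropy bound. What is new in the cell theorem is Lemma~\ref{lem:linear}, which handles all adaptive rounds and the memory with one short list of linear inequalities.

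Classically, Blais and Yoshida~\cite{BY} and Dwork and Tankala~\cite{DT} characterize sample-testable properties of Boolean functions, and the templates of Ref.~\cite{DT} are non-adaptive relatives of our cells. One-round information quantities are known to govern Pauli estimation~\cite{CGY} and interactive decision making~\cite{FKQR}. In those results the upper bound pays for the logarithm of the number of observables or models. For a general testing problem that logarithm can be exponential in the number of qubits, and the cell theorem is what removes it.

\section{Preliminaries}

Logarithms are natural, $D\ge2$, and all sets and functions are Borel. We write $\psi=\ketbra\psi\psi$, use $S$ for Shannon and von Neumann entropy, and use $\KL$ for classical and quantum relative entropy. The mean state of an ensemble $\mu$ is $\bar\mu$. The outcome distribution of a POVM $M$ on $\rho$ is $M(\rho)$. A state is $\eps$-far from $\PC$ if its trace distance to each element of $\PC$ is at least $\eps$.

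\subsection{Protocols}

\begin{definition}[Protocol]
A \emph{$T$-copy protocol with memory dimension $Q$}, where $1\le Q\le D$, is a finite mixture of finite rooted trees of depth $T$. The memory $\C^Q$ starts in $\ket0$. An internal node $u$ carries an instrument $\{\Phi_{u,y}\}_y$ from $\C^Q\otimes\C^D$ to $\C^Q$. It is applied to the memory and a fresh copy, and outcome $y$ leads to the child $uy$. Each leaf accepts or rejects.
\end{definition}

If $Q=1$, node $u$ simply carries a POVM $M_u$ and the protocol is \emph{single-copy}. It is an \emph{$\M$-protocol} if every $M_u$ lies in $\M$. The \emph{record} consists of the chosen tree and the leaf reached, and its law on input $\rho$ is $P_\rho$. The acceptance probability is $p(\rho)=\tr[E\rho^{\otimes T}]$ for an operator $0\le E\le\Id$.

\begin{lemma}[Normal Form]\label{lem:normal}
Every $T$-copy protocol has the same acceptance operator as one with the same memory dimension and $e^{O(TL)}$ nodes in total.
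\end{lemma}
\begin{proof}
At a given node, discard zero maps and consider the weights $c_y\ge0$ for which $\{c_y\Phi_{u,y}\}_y$ is an instrument. They form a polytope defined by $(DQ)^2$ real linear equations, so each vertex has at most $(DQ)^2$ nonzero coordinates. The all-ones vector is a convex combination of vertices, and $E$ is affine in $c$. Treating the nodes in turn writes $E$ as a mixture over trees with at most $(DQ)^2\le D^4$ children per node. By Carath\'eodory's theorem, $D^{2T}+1$ trees suffice.
\end{proof}

\subsection{Tools from Information Theory}

We need a chain rule in which the path is drawn under the \emph{reference} state. Such rules are known for the Hellinger distance~\cite{Jay,FKQR}; here is a short proof of the version we use.

\begin{lemma}[Chain Rule under the Reference State]\label{lem:chain}
Suppose $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and let $u_0,\dots,u_{T-1}$ be the internal nodes visited by a single-copy protocol. Then
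\[
\dtv(P_\rho,P_\sigma)^2\le4\,\E_{P_\sigma}\sum_{t<T}\KL\big(M_{u_t}(\rho)\,\|\,M_{u_t}(\sigma)\big).
\]
\end{lemma}
\begin{proof}
Let $f(x)=(1-x)^2/(1+x)$ and $\Delta(P,P')=\E_{P'}f(dP/dP')$. Cauchy--Schwarz gives $2\dtv^2\le\Delta$, and $f(x)\le2(1-\sqrt x)^2$ gives $\Delta\le2\KL$. Since $f(x)=x-3+4/(1+x)$, for $x,r\ge0$ we have
\[
f(xr)-f(x)-f'(x)x(r-1)=\frac{4x^2(r-1)^2}{(1+x)^2(1+xr)}\le4f(r).
\]
Take $x$ to be the likelihood ratio of the path to $u_t$, and $r$ that of the next outcome. Under $P_\sigma$ the conditional mean of $r$ is $1$, so the linear term vanishes. Summing over $t$ gives $\Delta(P_\rho,P_\sigma)\le4\E_{P_\sigma}\sum_t\Delta(M_{u_t}(\rho),M_{u_t}(\sigma))$, and the claim follows.
\end{proof}

Now let $\mu$ be finitely supported. Run a single-copy protocol on $\rho\sim\mu$, and let $\mu_R$ be the posterior given its record $R$. Define the \emph{gain} of the protocol on $\mu$ by
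\[
g=S(\bar\mu)-\E\,S(\bar\mu_R)=I(R;F)\ge0,
\]
where $F$ is one further, unmeasured copy. If protocols are run in sequence, each chosen from the earlier records, their gains $g_j$ on the successive posteriors telescope:
\begin{equation}\label{eq:budget}
\E\sum_jg_j\le S(\bar\mu)\le L.
\end{equation}

\begin{lemma}[Distinguishing from the Mean Yields Gain]\label{lem:gain}
A $T$-copy single-copy protocol has gain at least $\frac2T\,\dtv(\E_\mu P_\rho,P_{\bar\mu})^2$.
\end{lemma}
\begin{proof}
The usual chain rule and data processing give
\[
\KL(\E_\mu P_\rho\|P_{\bar\mu})=\sum_{t<T}\E\,\KL\big(M_{u_t}(\bar\mu_{u_t})\|M_{u_t}(\bar\mu)\big)\le\sum_{t<T}\E\,\KL(\bar\mu_{u_t}\|\bar\mu)=\sum_{t<T}I(u_t;F)\le Tg.
\]
Apply Pinsker's inequality.
\end{proof}

\section{Convex Structure of Protocols with Limited Memory}

\subsection{Linearizing a Protocol around a Reference State}

The acceptance probability is a polynomial of degree $T$ in the state. We show that a short list of \emph{linear} inequalities forces it to be close to its value at a reference state.

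\begin{lemma}[Linearization]\label{lem:linear}
Fix a $T$-copy protocol with memory dimension $Q$, a number $0<\eta\le1/2$, and a full-rank state $\sigma$. Put $\theta=\eta^2/(12T)$. There is a set $\HC_\sigma$ of at most $e^\Lambda$ Hermitian operators on $\C^D$, where
\[
\Lambda=O\big(TL+(Q-1)\ln(T/\eta)\big),
\]
with the following properties.
\begin{enumerate}
\item[(i)] Each $H\in\HC_\sigma$ satisfies $\|H\|\le1$ and $\tr e^{\ln\sigma+H}\le1$.
\item[(ii)] If $\tr[\rho H]\le2\theta$ for all $H\in\HC_\sigma$, then $|p(\rho)-p(\sigma)|\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put the protocol in the form of Lemma~\ref{lem:normal}. It suffices to construct a list for one tree that guarantees $p(\rho)-p(\sigma)\le\eta$. We then take the union of these lists over all trees, and over the same trees with acceptance and rejection exchanged.

\medskip\noindent\textbf{The list.} Let $\lambda=\eta/2$. Set $h_u=(1+\lambda)\Id_Q$ at accepting leaves and $h_u=\Id_Q$ at rejecting leaves. At internal nodes define recursively
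\[
G_u=\sum_y\Phi_{u,y}^*(h_{uy}),\qquad h_u=\tr_{\C^D}\big[G_u(\Id\otimes\sigma)\big].
\]
All these operators lie between $\Id$ and $(1+\lambda)\Id$, and $\bra0h_{\rm root}\ket0=1+\lambda p(\sigma)$. For a unit vector $\ket m\in\C^Q$, define an operator on $\C^D$ by
\[
H_{u,m}=(\bra m\otimes\Id)\big(h_u^{-1}\otimes\Id-G_u^{-1}\big)(\ket m\otimes\Id).
\]
The middle factor has norm at most $1/2$. Hence $\|H_{u,m}\|\le1/2$ and $\|H_{u,m}-H_{u,m'}\|\le\|m-m'\|$. The list consists of the $H_{u,m}$ with $u$ internal and $m$ in a $\theta$-net of the unit sphere. The net needs at most $(3/\theta)^{2Q}$ points, and for $Q=1$ a single vector suffices because phases do not matter. This gives the stated $\Lambda$.

\medskip\noindent\textbf{Proof of (i).} Fix $u$ and $m$, and put
\[
\ket w=h_u^{-1}\ket m,\qquad\alpha=\braket{m|w}\in(0,1],\qquad\Gamma=\alpha^{-1}(\bra w\otimes\Id)G_u(\ket w\otimes\Id)>0.
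\]
Then $\tr[\sigma\Gamma]=\alpha^{-1}\bra wh_u\ket w=1$. Let $X=\ket m\otimes\Id$ and $W=\ket w\otimes\Gamma^{-1}$. Expanding $(X-G_uW)^\dagger G_u^{-1}(X-G_uW)\ge0$ gives
\[
X^\dagger G_u^{-1}X\ge X^\dagger W+W^\dagger X-W^\dagger G_uW=\alpha\Gamma^{-1}.
\]
Therefore $H_{u,m}\le\alpha(\Id-\Gamma^{-1})\le\alpha\ln\Gamma$. Monotonicity of the trace exponential, the Golden--Thompson inequality and Jensen's inequality now yield
\[
\tr e^{\ln\sigma+H_{u,m}}\le\tr e^{\ln\sigma+\alpha\ln\Gamma}\le\tr[\sigma\Gamma^\alpha]\le(\tr[\sigma\Gamma])^\alpha=1.
\]

\noindent\textbf{Proof of (ii).} By the net, $\tr[\rho H_{u,m}]\le3\theta$ for all $u$ and all unit vectors $m$. Let $\tau_u$ be the unnormalized memory state at $u$ on input $\rho$, so that $\tau_{uy}=\Phi_{u,y}(\tau_u\otimes\rho)$. Define
\[
V_t=\sum_{u\text{ at depth }t}\tr[\tau_uh_u^{-1}].
\]
The map $(X_y)_y\mapsto\sum_y\Phi^*_{u,y}(X_y)$ is positive and unital. Choi's inequality~\cite{Choi}, which states that $\Psi(X^{-1})\ge\Psi(X)^{-1}$ for such a map $\Psi$ and $X>0$, gives $\sum_y\Phi_{u,y}^*(h_{uy}^{-1})\ge G_u^{-1}$. Thus
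\[
V_t-V_{t+1}\le\sum_{u\text{ at depth }t}\tr\big[(\tau_u\otimes\rho)(h_u^{-1}\otimes\Id-G_u^{-1})\big]\le3\theta.
\]
For the last step, diagonalize each $\tau_u$; the sum becomes a convex combination of numbers $\tr[\rho H_{u,m}]$. At the two ends of the tree,
\[
V_0\ge\frac1{1+\lambda p(\sigma)}\ge1-\lambda p(\sigma),\qquad V_T=1-\frac{\lambda p(\rho)}{1+\lambda}\le1-\lambda p(\rho)+\lambda^2.
\]
Since $V_0-V_T\le3\theta T$, we conclude that $p(\rho)-p(\sigma)\le\lambda+3\theta T/\lambda=\eta$.
\end{proof}

\subsection{Covering the State Space}

If $\rho$ violates one of the inequalities by $\theta$, property (i) lets us move $\sigma$ closer to $\rho$ by $\theta$ in relative entropy. A general bounded observable would give progress only of order $\theta^2$.

\begin{theorem}[Convex Cells]\label{thm:cells}
In the setting of Lemma~\ref{lem:linear}, there is a set $\Sigma$ of at most $\exp(O(TL\Lambda/\eta^2))$ full-rank states such that the closed convex \emph{cells}
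\[
C_\sigma=\{\rho:\tr[\rho H]\le\theta\text{ for all }H\in\HC_\sigma\},\qquad\sigma\in\Sigma,
\]
cover all states. On $C_\sigma$ we have $|p(\rho)-p(\sigma)|\le\eta$. For $Q=1$ the number of cells is $\exp(O(T^2L^2/\eta^2))$.
\end{theorem}
\begin{proof}
An \emph{update} replaces $\sigma$ by $\sigma'=e^{\ln\sigma+H}/\tr e^{\ln\sigma+H}$ for some $H\in\HC_\sigma$. Let $\Sigma$ consist of the states reachable from $\Id/D$ by at most $L/\theta$ updates. Each update has at most $e^\Lambda$ choices, which bounds $|\Sigma|$.

Given $\rho$, start at $\sigma=\Id/D$. While $\rho\notin C_\sigma$, update with an $H$ for which $\tr[\rho H]>\theta$. By (i),
\[
\KL(\rho\|\sigma')=\KL(\rho\|\sigma)-\tr[\rho H]+\ln\tr e^{\ln\sigma+H}<\KL(\rho\|\sigma)-\theta.
\]
The relative entropy is nonnegative and initially at most $L$. The process therefore stops at some $\sigma\in\Sigma$ with $\rho\in C_\sigma$. The bound on $p$ is (ii).
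\end{proof}

From here on we fix $\eta=1/24$. Two states in one cell then have acceptance probabilities within $1/12$ of each other.

\section{Hardness of Testing with Single-copy Measurements}

Fix a testing problem and a set $\M$. Let $T^*\ge1$ be the least number of copies used by an $\M$-protocol that is a tester, with $T^*=\infty$ if there is none.

\subsection{Opaque Ensembles are Hard}

\begin{proposition}\label{prop:lower}
There is a universal constant $C_1$ such that, if $T^*\le T$, no balanced ensemble is $(C_1T^2L^2,\delta)$-opaque for any $\delta<1/(2304T)$.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:cells} to a $T$-copy tester and order the cells. Let $Z(\rho)$ specify the first cell containing $\rho$ and whether $\rho\in\Yes$. It takes at most $\exp(C_1T^2L^2)$ values.

Let $\mu$ be balanced. For each value $z$ of positive probability, put $\rho_z=\E[\rho\mid Z=z]$. By convexity, $\rho_z$ lies in the cell named by $z$. Hence $p(\rho_z)\ge7/12$ when $z$ indicates $\Yes$, and $p(\rho_z)\le5/12$ otherwise. On at least one of the two sides, every $z$ has $|p(\rho_z)-p(\bar\mu)|\ge1/12$. That side has probability at least $1/4$.

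Now apply Lemma~\ref{lem:chain} to the original tester, whose POVMs lie in $\M$. The law $P_{\bar\mu}$ does not depend on $z$, so
\[
\frac1{576}\le\E_z\,\dtv(P_{\rho_z},P_{\bar\mu})^2\le4\,\E_{P_{\bar\mu}}\sum_{t<T}\E_z\,\KL\big(M_{u_t}(\rho_z)\|M_{u_t}(\bar\mu)\big).
\]
For a fixed POVM, the innermost average equals $I(Z;Y)$. Some $M\in\M$ therefore has $I(Z;Y)\ge1/(2304T)$.
\end{proof}

\subsection{Hard Problems have Opaque Ensembles}

For the converse, we keep making progress on predicting the state until the answer is nearly determined.

\begin{lemma}[Greedy Testing]\label{lem:greedy}
Suppose that on every finitely supported balanced ensemble, some $m$-copy $\M$-protocol has gain at least $g>0$. Then $T^*=O(mL/g)$.
\end{lemma}
\begin{proof}
Fix a finitely supported prior on $\Yes\cup\No$. While the posterior is balanced, run a protocol with gain at least $g$ on it. Stop after at most $J=\lceil20L/g\rceil$ runs, and output the more probable answer. By Eq.~\eqref{eq:budget} the expected number of runs is at most $L/g$, so all $J$ are used with probability at most $1/20$. If the procedure stops earlier, its conditional error is below $1/4$. Its average error is thus at most $3/10$.

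The acceptance operators of $mJ$-copy $\M$-protocols form a convex set with compact closure. The average error is affine both in this operator and in the prior. By the minimax theorem, some operator in the closure has error at most $3/10$ on every state of $\Yes\cup\No$. A protocol whose operator is within $1/30$ of it in norm is a tester. Finally $J=O(L/g)$, because $g\le L$.
\end{proof}

\begin{proposition}\label{prop:upper}
If no finitely supported balanced ensemble is $(k,\delta)$-opaque, then $T^*=O(kL/\delta^2)$.
\end{proposition}
\begin{proof}
Given such an ensemble, choose $Z$ and $M$ with $S(Z)\le k$ and $I(Z;Y)>\delta$. In particular $k>\delta$. Let $m=\lceil2k/\delta\rceil$, and let $Y_1,\dots,Y_{m+1}$ be the outcomes of $M$ on distinct copies. They are exchangeable, so $S(Y_j\mid Y_{<j})$ is nonincreasing in $j$. Hence
\[
m\,S(Y_{m+1}\mid Y_{\le m})\le S(Y_{\le m})\le S(Z)+m\,S(Y_1\mid Z).
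\]
Rearranging gives $I(Y_{\le m};Y_{m+1})\ge I(Z;Y_1)-k/m\ge\delta/2$. By data processing, measuring $m$ copies with $M$ has gain at least $\delta/2$. Apply Lemma~\ref{lem:greedy}.
\end{proof}

\begin{theorem}[Characterization]\label{thm:main}
There are universal constants $c,C>0$ such that $c\,\omega\le T^*\le C\omega^4L^3$ for every testing problem and every $\M$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:lower} gives $\omega\le\max\{\sqrt{C_1},2304\}\,T^*$. If $\omega$ is finite, apply Proposition~\ref{prop:upper} with $k=(2\omega)^2L^2$ and $\delta=1/(2\omega)$.
\end{proof}

\begin{openquestion}
What is the least exponent $a$ such that $T^*\le O(\omega^a)\,\mathrm{poly}(L)$ for every testing problem?
\end{openquestion}

The greedy lemma also shows that one reference state always suffices to certify hardness.

\begin{theorem}[Completeness of the Reference State Method]\label{thm:reference}
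Let $0<\beta<1$, and let $C$ be a sufficiently large universal constant. If $T^*>C\beta^{-4}T^2L$, then there are an ensemble on $\Yes$, an ensemble on $\No$ and a state $\sigma$ such that no $T$-copy $\M$-protocol distinguishes either ensemble from $\sigma$ with bias greater than $\beta$.
\end{theorem}
\begin{proof}
Suppose there is no such triple, and let $\mu$ be finitely supported and balanced. Some $T$-copy protocol distinguishes one of the two conditional ensembles of $\mu$ from $\bar\mu$ with bias greater than $\beta$. Writing $q=p(\bar\mu)$, we get $\E_\mu(p(\rho)-q)^2\ge\beta^2/4$.

Run this protocol twice, with outputs $X_1,X_2\in\{0,1\}$. The statistic $(X_1-q)(X_2-q)$ ranges over an interval of length at most one. Its mean is zero on input $\bar\mu$, and at least $\beta^2/4$ on input $\rho\sim\mu$. By Lemma~\ref{lem:gain}, the double run has gain at least $\beta^4/(16T)$. Lemma~\ref{lem:greedy} then gives $T^*=O(\beta^{-4}T^2L)$.
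\end{proof}

\subsection{BP Testing with a Persistent Quantum Memory}

For concentrated ensembles, Lemma~\ref{lem:linear} can be used directly. Let $\ntr$ denote the trace divided by the dimension.

\begin{lemma}\label{lem:tail}
Let $X$ be Hermitian on $\C^N$ with $\|X\|\le2$, and let $\ket a$ be Haar random. For $s>0$,
\[
\Pr\big[\bra aX\ket a>\ntr(X+X^2/8)+s\big]\le e^{-Ns/64}.
\]
\end{lemma}
\begin{proof}
Put $v=\ntr X^2$, $u=v/8+s$ and $m=\ntr X+u$. We may assume $m\le2$, so $u\le4$. The probability equals $\Pr[\sum_i\xi_i(x_i-m)>0]$, where the $x_i$ are the eigenvalues of $X$ and the $\xi_i$ are independent standard exponential variables. Take $t=1/16$. Markov's inequality and $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$ bound it by
\[
\prod_i\big(1-t(x_i-m)\big)^{-1}\le\exp\big(N(-tu+t^2(v+u^2))\big)\le e^{-Nu/64},
\]
since $v+u^2\le12u$.
\end{proof}

\begin{theorem}[BP Testing with Memory]\label{thm:BP}
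Let $n\ge2$, let $D=d^n$ be sufficiently large, and put $d_0=d^{\lfloor n/2\rfloor}$. For $\eps\le1/2$, an $\eps$-tester for BP states with memory dimension $Q$ needs
\[
T=\Omega\Big(\min\Big\{\sqrt{d_0/L},\ \frac{d_0}{QL}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
Take $\sigma=\Id/D$ and $H\in\HC_\sigma$. Property (i) reads $\ntr e^H\le1$. Since $e^x\ge1+x+x^2/3$ for $x\ge-1$, we have $\ntr(H+H^2/3)\le0$. By Lemma~\ref{lem:tail}, a Haar random $\psi$ satisfies $\tr[\psi H]\le\theta$ except with probability $e^{-D\theta/64}$.

Next let $\ket a\ket b$ be a product of independent Haar random states across a balanced cut $A:B$. Put $X'=\overline{\tr}_A(H+H^2/8)$. The Kadison--Schwarz inequality gives
\[
(\bra bH\ket b)^2\le\bra bH^2\ket b,\qquad\ntr X'^2\le(9/8)^2\,\ntr H^2.
\]
Apply Lemma~\ref{lem:tail} first to $a$ and then to $b$. Except with probability $2e^{-d_0\theta/64}$,
\[
\bra{ab}H\ket{ab}\le\bra bX'\ket b+\theta\le\ntr H+\Big(\frac18+\frac{81}{512}\Big)\ntr H^2+2\theta\le2\theta.
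\]

A Haar random state is $1/2$-far from all BP states with probability $1-o(1)$; see Ref.~\cite{HLW} and Ref.~\cite[Sec.~4]{BCSSL}. If $2e^{\Lambda-d_0\theta/64}\le1/2$, a union bound produces a BP state and an $\eps$-far state that both satisfy the hypothesis of (ii). Their acceptance probabilities differ by at most $1/12$, which is impossible for a tester. Hence $d_0=O(T\Lambda)$. We may assume $T\le d_0$, in which case $\Lambda=O((T+Q)L)$, and the bound follows.
\end{proof}

For $Q=1$ this recovers the bound of Ref.~\cite{BCSSL} up to a factor $\sqrt L$. The tradeoff has the same form as the optimal one for purity testing with a memory that is reset after each pair of copies~\cite{CGY}.

\section{Testing Classes of Pure States}

\subsection{Testing Implies Learning}

A convex set of nearly pure states has small diameter. The cell theorem therefore limits the size of any class that has a strong tester.

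\begin{theorem}[Metric Entropy]\label{thm:entropy}
If $\PC$ has a strong $\eps$-tester with $T$ copies and memory dimension $Q$, then
\[
K_{2\sqrt\eps}(\PC)=O\big(T^2L^2+(Q-1)TL\ln(2T)\big).
\]
Conversely, every $\PC$ has a non-adaptive single-copy strong $\eps$-tester with $O((1+K_{\eps/2}(\PC))/\eps^4)$ copies.
\end{theorem}
\begin{proof}
Suppose $\psi,\phi\in\PC$ lie in one cell. So does $(\psi+\phi)/2$, which is then accepted with probability at least $7/12$ and cannot be $\eps$-far from $\PC$. Its largest eigenvalue $(1+|\braket{\psi|\phi}|)/2$ thus exceeds $1-\eps$. This gives $1-|\braket{\psi|\phi}|^2<4\eps$. Each cell therefore contains at most one point of a $2\sqrt\eps$-separated subset of $\PC$, and Theorem~\ref{thm:cells} proves the first claim.

For the converse we use classical shadows~\cite{HKP}. Measuring $O(\ln(2m)/\gamma^2)$ copies in Haar random bases, or in random Clifford bases for qubits, estimates the fidelities with $m$ given pure states to within $\gamma$, with probability at least $2/3$. Apply this to a maximal $\eps/2$-separated subset of $\PC$, with $\gamma=\eps^2/4$. The largest fidelity is at least $1-\eps^2/4$ for a state in $\PC$, and at most $1-\eps^2$ for an $\eps$-far state.
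\end{proof}

\begin{corollary}
Let $\PC_n$ be classes of pure $n$-qubit states. The following statements, each required for every fixed $\eps>0$, are equivalent.
\begin{enumerate}
\item $\PC_n$ has a strong $\eps$-tester with $\mathrm{poly}(n)$ copies and $O(\log n)$ qubits of memory.
\item $\PC_n$ has a strong $\eps$-tester making $\mathrm{poly}(n)$ non-adaptive single-copy Clifford measurements.
\item States in $\PC_n$ can be learned to trace distance $\eps$ from $\mathrm{poly}(n)$ copies, using arbitrary joint measurements.
\item $K_\eps(\PC_n)\le\mathrm{poly}(n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:entropy} gives $1\Rightarrow4\Rightarrow2$, and $2\Rightarrow1$ is immediate. Outputting the state with the largest estimated fidelity gives $4\Rightarrow3$. Holevo's bound and Fano's inequality give $3\Rightarrow4$.
\end{proof}

In fact the tester itself collects the data needed for learning, with its own measurements.

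\begin{theorem}[Every Strong Tester is a Learner]\label{thm:learn}
Given a single-copy strong $\eps$-tester for $\PC$ with $T$ copies, the records of $J=\lceil5TL/\eps\rceil$ runs can be processed into a pure state $\chi$ with $\E|\braket{\chi|\psi}|^2\ge1-2\eps$ for every input $\psi\in\PC$.
\end{theorem}
\begin{proof}
Fix a finitely supported prior $\mu$ on $\PC$. Whenever the posterior mean is $\eps$-far from $\PC$, the tester distinguishes the posterior from its mean with bias at least $1/3$. By Lemma~\ref{lem:gain}, the next run then has gain at least $2/(9T)$. By Eq.~\eqref{eq:budget},
\begin{equation}\label{eq:stop}
\Pr[\text{the posterior mean is $\eps$-far before each of the $J$ runs}]\le\frac{9T\,S(\bar\mu)}{2J}.
\end{equation}
Otherwise, take the first time at which the posterior mean $\sigma$ is within $\eps$ of some $\chi\in\PC$, and output $\chi$. Conditioned on the records up to that time, the expected fidelity is $\bra\chi\sigma\ket\chi\ge1-\eps$. The overall expected fidelity is at least $1-2\eps$.

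A randomized output rule acts as a map from the finite set of records to density matrices. These maps form a compact convex set, so the minimax theorem removes the prior.
\end{proof}

Eq.~\eqref{eq:stop} depends on $S(\bar\mu)$ rather than $L$. This gives lower bounds for classes of polynomial size too. For example, fermionic Gaussianity can be tested with constantly many copies using joint measurements~\cite{IOPTZ,BCWW,WL}.

\begin{corollary}
For $\eps\le1/120$, a single-copy strong $\eps$-tester for pure fermionic Gaussian states on $n=2m$ modes needs $\Omega(n/\log n)$ copies.
\end{corollary}
\begin{proof}
By the Gilbert--Varshamov bound, there are $e^{\Omega(m^2)}$ matrices $A\in\{\pm1/m\}^{m\times m}$ that pairwise differ in at least a quarter of their entries. Let $\mu$ be uniform on the Gaussian states
\[
\ket{\psi_A}=N_A^{-1/2}\exp\Big(\sum_{i,j}A_{ij}a_i^\dagger a_{m+j}^\dagger\Big)\ket0.
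\]
The singular values $s_k$ of $A$ satisfy $\sum_ks_k^2=1$. Thus $N_A=\prod_k(1+s_k^2)\le e$ and the mean particle number is at most $2$, which gives $S(\bar\mu)=O(\log n)$. The two-particle component of $\psi_A\ket0$ is $A/N_A$. Distinct $A,B$ have inner product at most $1/2$, so the trace distance between their states is
\[
\|\psi_A-\psi_B\|\ge\|A/N_A-B/N_B\|_F\ge(N_AN_B)^{-1/2}\ge1/e.
\]
Choose $J=O(T\log n)$ so that the right side of Eq.~\eqref{eq:stop} is at most $1/4$. By Markov's inequality, the probability of outputting a $\chi$ at distance at least $1/(2e)$ from the input is at most $4e^2\eps\le1/4$. So $JT$ copies identify $A$ with probability at least $1/2$. Fano's inequality, Holevo's bound and subadditivity give $\Omega(n^2)\le JT\,S(\bar\mu)=O(T^2\log^2n)$.
\end{proof}

\subsection{The Role of the Purity Promise}

An \emph{$(r,w)$-flat} is a set of unit vectors
\[
\{\ket a+\sqrt w\ket v:\ \ket v\in V,\ \|v\|=1\},
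\]
where $V$ is an $r$-dimensional subspace, $a\perp V$ and $\|a\|^2=1-w$. If the neighbourhood of $\PC$ contains no large flat, a metric entropy bound survives the promise that the input is pure.

\begin{theorem}[Large Testable Classes Contain Flats]\label{thm:flat}
Let $\PC$ have a single-copy $\eps$-tester with $T$ copies. Let $2\le r\le D$ and $0<\delta\le1$. If $K_\delta(\PC)\ge Cr^2T^3L^2/\delta^4$ for a sufficiently large universal constant $C$, then some $(r,w)$-flat with $w\ge\delta^2/4$ lies entirely within distance $\eps$ of $\PC$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:cells}, some cell $C_\sigma$ contains a $\delta$-separated subset of $\PC$ of size at least $\exp(K_\delta(\PC)/2)$. Let $X$ be a set of unit vectors representing these states. Their pairwise Euclidean distances are at least $\delta$.

\medskip\noindent\textbf{Choosing a centre.} Put $\beta=8/\ln|X|$. Among distributions on $X$, let $\nu$ maximize $\|\E_\nu x\|^2+\beta S(\nu)$, and put $a=\E_\nu x$. The maximizer has full support, and the first-order condition is $\nu(x)\propto\exp(2\operatorname{Re}\braket{a|x}/\beta)$. In particular $\max_x\nu(x)\le e^{4/\beta}/|X|=|X|^{-1/2}$.

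For any other distribution $\nu'$, the objective at $\nu'$ minus the objective at $\nu$ equals $\|\E_{\nu'}x-a\|^2-\beta\,\KL(\nu'\|\nu)$, and this is at most zero. Conditioning on an event $\mathcal E$ gives $\nu(\mathcal E)\le\exp(-\|\E[x\mid\mathcal E]-a\|^2/\beta)$. Apply this to the four tails of the real and imaginary parts of $\braket{y|x-a}$. For $\|y\|\le2$ we obtain
\begin{equation}\label{eq:subgauss}
\Pr_{x\sim\nu}\big[|\braket{y|x-a}|>\gamma\big]\le4e^{-\gamma^2/(8\beta)}=4|X|^{-\gamma^2/64}.
\end{equation}

\noindent\textbf{Choosing directions.} Put $\gamma=\delta^2\theta/(30r)$. Draw $x_1,\dots,x_r$ independently from $\nu$ and let $v_j=x_j-a$. Let $\hat a$ be a unit vector with $a=\|a\|\hat a$. We ask that the $x_j$ be distinct and that
\[
|\bra{\hat a}H\ket{v_j}|\le\gamma,\qquad|\bra{v_i}H\ket{v_j}|\le\gamma\qquad\text{for all }i\ne j\text{ and }H\in\HC_\sigma\cup\{\Id\}.
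\]
By Eq.~\eqref{eq:subgauss}, this fails with probability at most $4r^2(e^\Lambda+1)|X|^{-\gamma^2/64}+r^2|X|^{-1/2}$. Since $\Lambda=O(TL)$, this is below one for large $C$. Fix a successful choice.

For a unit vector $c\in\C^r$, put $x_c=a+\sum_jc_jv_j$. Expanding and using $x_j\in C_\sigma$, for every $H\in\HC_\sigma$ we get
\begin{equation}\label{eq:super}
\bra{x_c}H\ket{x_c}\le\sum_j|c_j|^2\bra{x_j}H\ket{x_j}+5r\gamma\le\theta+5r\gamma.
\end{equation}

\noindent\textbf{Rounding to a flat.} Let $w=1-\|a\|^2$. Then $|\|v_j\|^2-w|\le2\gamma$. Hence $\delta^2\le\|v_1-v_2\|^2\le2w+6\gamma$, which gives $w\ge\delta^2/4$. Let $B$ be the matrix whose columns are the projections of the $v_j$ onto $\hat a^\perp$. We have $\|B^\dagger B-w\Id\|\le3r\gamma<w$. The polar decomposition of $B$ gives an isometry $U:\C^r\to\hat a^\perp$ with $\|B-\sqrt wU\|\le3r\gamma/\sqrt w$.

The vectors $\phi_c=a+\sqrt wUc$ form an $(r,w)$-flat, and $\|\phi_c-x_c\|\le7r\gamma/\delta$. With Eq.~\eqref{eq:super}, this gives $\bra{\phi_c}H\ket{\phi_c}\le\theta+26r\gamma/\delta\le2\theta$. Lemma~\ref{lem:linear}(ii) now shows that $p(\phi_c)\ge p(x_1)-2\eta\ge7/12$. Since $\phi_c$ is pure, it is not $\eps$-far from $\PC$.
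\end{proof}

\section{Testing Subspace States with Single-copy, Local Measurements}

We finish by showing that the factors of $L$ in Theorems~\ref{thm:cells}, \ref{thm:entropy} and~\ref{thm:learn} are necessary. For a subspace $A\le\mathbb F_2^n$, let $\ket A=|A|^{-1/2}\sum_{a\in A}\ket a$. Aaronson and Christiano~\cite{AC} verify such a state in two bases when membership in $A$ and $A^\perp$ can be checked. We show that the same two bases give a test that needs no knowledge of $A$.

\begin{proposition}\label{prop:subspace}
Subspace states have a strong $\eps$-tester that uses $O(1/\eps^2)$ copies and non-adaptive single-qubit measurements.
\end{proposition}
\begin{proof}
Measure one copy in the computational basis to get $a$, and another in the Hadamard basis to get $b$. Reject if $a\cdot b=1$. A subspace state is never rejected. Suppose $\rho$ is rejected with probability $\xi\le1/128$. Define $f(a)=\Pr_b[a\cdot b=1]$ and $g(b)=\Pr_a[a\cdot b=1]$. Then
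\[
\E f(a)=\E g(b)=\xi,\qquad\tr[\rho X^a]=1-2f(a),\qquad\tr[\rho Z^b]=1-2g(b).
\]
If $a\cdot b=1$, the Pauli operators $X^a$ and $Z^b$ anticommute, so $(1-2f(a))^2+(1-2g(b))^2\le1$. In that case $f(a)$ and $g(b)$ cannot both be at most $1/8$. Consequently, every $a$ in $A=\{a:f(a)\le1/8\}$ satisfies
\[
f(a)\le\Pr_b[g(b)>1/8]\le8\xi.
\]
Since $f(a+a')\le f(a)+f(a')$ and $16\xi\le1/8$, the set $A$ is a subspace.

The projectors $\sum_{a\in A}\ketbra aa$ and $|A|^{-1}\sum_{a\in A}X^a$ commute, and their product is $\ketbra AA$. Their expectations are at least $1-8\xi$ and $1-16\xi$, so $\bra A\rho\ket A\ge1-24\xi$. An $\eps$-far state is therefore rejected with probability at least $\eps^2/128$. Repeat $O(1/\eps^2)$ times.
\end{proof}

For even $n$ there are at least $2^{n^2/4}$ subspaces of dimension $n/2$, and distinct subspace states have fidelity at most $1/2$. The class thus has metric entropy $\Omega(L^2)$, and by Holevo's bound learning it takes $\Omega(L)$ copies. This matches Theorems~\ref{thm:entropy} and~\ref{thm:learn} at constant $T$. A direct sum shows that the cell theorem is optimal in $T$ and $L$ simultaneously, for $T$ up to order $D^{1/4}$.

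\begin{proposition}[Optimality of the Cell Theorem]\label{prop:sharp}
Let $n\ge4$ be even, $1\le B\le2^n$ and $D=B2^n$. There is a non-adaptive single-copy protocol with $T=O(\sqrt B)$ copies such that any cover of the states by convex sets, on each of which $p$ varies by less than $1/2$, has $\exp(\Omega(T^2L^2))$ members.
\end{proposition}
\begin{proof}
For a tuple $\mathbf A=(A_1,\dots,A_B)$ of subspaces of dimension $n/2$, let $\rho_{\mathbf A}=\frac1B\sum_i\ketbra ii\otimes\ketbra{A_i}{A_i}$. Put $s=\lceil200\sqrt B\rceil$ and measure the index $i$ on $2s$ copies. Measure the second register in the computational basis on $s$ of them, and in the Hadamard basis on the rest. Reject if some pair of outcomes $(i,a)$ and $(i,b)$, one from each group, has $a\cdot b=1$. Every $\rho_{\mathbf A}$ is accepted with certainty.

Suppose $\mathbf A$ and $\mathbf A'$ differ in at least half of their entries, and take the input $(\rho_{\mathbf A}+\rho_{\mathbf A'})/2$. If $A_i\ne A_i'$, uniform $a\in A_i$ and $b\in(A_i')^\perp$ have $a\cdot b=1$ with probability at least $1/4$. So a given pair of copies causes rejection with probability $\pi\ge1/(32B)$. Two pairs sharing one copy both do so with probability at most $\pi/B$, and disjoint pairs are independent. By Chebyshev's inequality, the acceptance probability is at most $(1+2s/B)/(s^2\pi)\le1/2$.

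Hence $\rho_{\mathbf A}$ and $\rho_{\mathbf A'}$ cannot lie in the same convex set. With $q\ge2^{n^2/4}$ choices per entry, the Gilbert--Varshamov bound gives at least $(\sqrt q/2)^B=\exp(\Omega(Bn^2))$ tuples that pairwise differ in half of their entries. Finally $L=\Theta(n)$.
\end{proof}

\section{Conclusions and Future Directions}

Up to polynomial factors, single-copy testing is hard exactly when an opaque ensemble gives constant weight to both answers. For a class of pure states tested against arbitrary inputs, this happens exactly when the class is too large to learn. Both statements follow from the fact that a protocol with little memory is nearly constant on each of a limited number of convex sets.

Our results concern copies rather than running time, and the testers obtained from the minimax theorem need not be computationally efficient. The polynomial loss also means that we do not determine fine exponents, such as that of local purity testing raised in Ref.~\cite{BCSSL}. Finally, the cell theorem allows quantum memory, while Theorem~\ref{thm:main} does not. A version of opacity that characterizes every problem at every memory size would complete the picture.

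\end{document}
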